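# A direct proof of asymptotic normality for IQ-learning

Claude

*Autonomous unpublished manuscript*

## Summary

Confidence intervals for the first-stage Q-function in IQ-learning rest on an asymptotic normality theorem of Laber, Linn and Stefanski. The one difficult step is to replace an estimated parameter by its limit inside an empirical process. The standard justification passes through the sample-path continuity of a limiting Gaussian process. We replace it by a short argument that bounds the error at the estimated parameter by the errors at finitely many nonrandom parameters, where Chebyshev's inequality applies. Nothing is needed from empirical process theory beyond the definition of a Donsker class, and no smoothness of the residual density is used. The original statement leaves continuity of the working models implicit. We make this requirement explicit, in a form that is both necessary and sufficient.

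**Some key words:** Donsker Class; Dynamic Treatment Regime; Estimated Parameter; Location-Scale Model

## 1. Introduction

In a two-stage treatment problem, the best initial treatment maximizes the first-stage Q-function. IQ-learning (Laber et al., 2014) estimates this function from a location-scale model for the second-stage treatment contrast, with a residual distribution that is either normal or estimated empirically. Theorem 1 of Laber et al. (2014) asserts that both estimators are asymptotically normal, even under misspecification. For the normal estimator this follows from the delta method. The nonparametric estimator is harder, because it averages a nonsmooth function whose parameters were fitted to the same data.

Such averages have been studied by Pollard (1989), van der Vaart (1998, Lemma 19.24 and Example 19.25), and van der Vaart and Wellner (2007). The usual argument is brief only because it cites an equicontinuity lemma, whose proof draws on the structure theory of tight processes. Segers (2014) avoids that theory for the mean absolute deviation, where the parameter is a scalar shift. Theorem 2.3 of van der Vaart and Wellner (2007) avoids it under an integrated Lipschitz condition on the parametrization. The hypotheses of Laber et al. (2014) supply neither kind of structure. Their own proof is in an online supplement that we have not seen, so our comparison is with the textbook argument for a Donsker hypothesis, the simplest we know at this generality.

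We prove the difficult step directly. With high probability the empirical process is close to one of finitely many nonrandom functions, and each of these nearly attains its supremum at a nonrandom point. It is therefore enough to control the process at those points. The finite cover is a classical device (van der Vaart and Wellner, 1996, Section 1.5), and the resulting lemma is known. The simplification lies in passing straight from the cover to Chebyshev's inequality, with no auxiliary semimetric, path continuity or Gaussianity.

One point about the statement needs attention. The printed assumptions do not say that the mean and variance models are continuous in their parameters, and without some such convention the nonparametric part of the theorem is false; see Section 3. We use a condition that holds for all continuous models and is implied by the assertion of the theorem itself. The complete proofs are in the Supplementary Material, which follows Section 3.

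## 2. IQ-Learning and Its Limit Theory

### 2·1. Setup

The data are $n$ independent copies of $(X_1,A_1,X_2,A_2,Y)$, with covariates $X_t$, treatments $A_t\in\{-1,1\}$ and outcome $Y$. The histories are $H_1=X_1$ and $H_2=(X_1^\top,A_1,X_2^\top)^\top$, and the Q-functions are

$$Q_2(h_2,a_2)=E(Y\mid H_2=h_2,A_2=a_2),\qquad Q_1(h_1,a_1)=E\Big\{\max_{a_2}Q_2(H_2,a_2)\,\Big|\,H_1=h_1,A_1=a_1\Big\}.$$

The working model for $Q_2$ is $\mu(h_2;\beta_2)+a_2\Delta(h_2;\beta_2)$, linear in $\beta_2$. Given $(H_1,A_1)$, the mean of the main effect $\mu$ is modeled by $L(H_1,A_1;\alpha)$. The location and scale of the contrast $\Delta$ are modeled by $m(H_1,A_1;\theta)$ and $\sigma(H_1,A_1;\gamma)>0$. Write $\eta=(\theta,\gamma,\beta_2)$, and let $\hat\alpha$ and $\hat\eta$ be any $n^{1/2}$-consistent estimators of the population least squares values $\alpha^*$ and $\eta^*$.

Fix $(h_1,a_1)$. Let $(\hat L,\hat m,\hat\sigma)$ and $(L^*,m^*,\sigma^*)$ be the values of the three models at this point under the estimated and population parameters. Define

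$$\mathcal E_\eta=\frac{\Delta(H_2;\beta_2)-m(H_1,A_1;\theta)}{\sigma(H_1,A_1;\gamma)},\qquad f_\eta=|m(h_1,a_1;\theta)+\sigma(h_1,a_1;\gamma)\mathcal E_\eta|,\qquad J(\eta)=Ef_\eta .$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$I(u,t,s)=u+s^{-1}\int|z|\,\phi\{(z-t)/s\}\,dz .$$

With $E_n$ denoting the sample average, the normal and nonparametric estimators are

$$\hat Q_1^{\mathrm{IQ},N}(h_1,a_1)=I(\hat L,\hat m,\hat\sigma),\qquad \hat Q_1^{\mathrm{IQ},E}(h_1,a_1)=\hat L+E_nf_{\hat\eta}.$$

Let $B$ be a product of three balls of fixed positive radii centered at $\theta^*$, $\gamma^*$ and $\beta_2^*$. Put $\mathcal F=\{f_\eta:\eta\in B\}$ and $G_n=n^{1/2}(E_n-E)$. Let $\ell^\infty(\mathcal F)$ be the space of bounded real functions on $\mathcal F$, with the supremum norm $\|\cdot\|$. A class $\mathcal F$ of square-integrable functions is Donsker if $G_n$ takes values in $\ell^\infty(\mathcal F)$ and there is a tight Borel element $G$ of that space such that

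$$E\psi(G_n)\to E\psi(G)\quad\text{for every bounded continuous }\psi:\ell^\infty(\mathcal F)\to\mathbb R. \tag{1}$$

Tightness means that $G$ lies in a compact set with probability arbitrarily close to one. Probabilities and expectations are outer ones wherever measurability is in question.

### 2·2. The Sample-Path Argument

Define

$$T_n=n^{1/2}\{\hat Q_1^{\mathrm{IQ},E}(h_1,a_1)-L^*-J(\eta^*)\},\qquad D_n(\eta)=G_nf_\eta-G_nf_{\eta^*}.$$

When $\hat\eta\in B$, adding and subtracting terms gives the familiar decomposition (van der Vaart and Wellner, 2007, equation 2)

$$T_n=n^{1/2}(\hat L-L^*)+n^{1/2}\{J(\hat\eta)-J(\eta^*)\}+G_nf_{\eta^*}+D_n(\hat\eta). \tag{2}$$

The first three terms are routine. The textbook proof that the last is negligible (van der Vaart, 1998, Theorem 18.14 and Lemmas 18.15 and 19.24) has three steps:

**S1** use tightness to construct a semimetric for which $\mathcal F$ is totally bounded and $G$ has uniformly continuous paths;

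**S2** use compactness and the normality of $G$ to transfer this continuity to the standard deviation semimetric;

**S3** establish weak convergence of $(G_n,f_{\hat\eta})$ in $\ell^\infty(\mathcal F)\times\mathcal F$, and apply the continuous mapping theorem to $(z,f)\mapsto z(f)-z(f_{\eta^*})$.

These steps describe the paths of $G$ on all of $\mathcal F$, which is far more than (2) requires. We use none of them.

### 2·3. Nonrandom Near-Maximizers

For nonrandom $\eta\in B$ and every $n$, the variable $D_n(\eta)$ has mean zero and variance

$$v(\eta)=\operatorname{var}(f_\eta-f_{\eta^*}).$$

Chebyshev's inequality would thus suffice if $\hat\eta$ were not random. We remove the randomness in two steps:

**N1** approximate $D_n$ uniformly, with high probability, by one of $k$ nonrandom functions $w_1,\ldots,w_k$;

**N2** choose a near-maximizer $\eta_j$ of $|w_j|$ in a set on which $kv(\eta)$ is small.

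Once $\hat\eta$ falls in that set, $|D_n(\hat\eta)|$ can exceed $\max_j|D_n(\eta_j)|$ only by the approximation error. This yields the following form of the standard lemma.

**Lemma 1.** *Let $\mathcal F$ be Donsker. If $\mathrm{pr}(\hat\eta\notin B)\to0$ and $v(\hat\eta)\to0$ in probability, then $D_n(\hat\eta)\to0$ in probability.*

### 2·4. Asymptotic Theory

In our notation, the assumptions of Laber et al. (2014) are:

**(A1N)** $n^{1/2}(\hat L-L^*,\hat m-m^*,\hat\sigma-\sigma^*)$ converges in distribution to $N(0,\Sigma_N)$;

**(A1E)** $n^{1/2}\{\hat L-L^*,\hat\eta-\eta^*,(E_n-E)f_{\eta^*}\}$ converges in distribution to $N(0,\Sigma_E)$;

**(A2)** $\mathcal F$ is $P$-measurable and Donsker and has a square-integrable envelope, and $J$ has a bounded continuous derivative near $\eta^*$;

**(A3)** $\mathcal E_{\eta^*}$ has a continuously differentiable density $\kappa$, with $|\int z^2\kappa'(z)\,dz|<\infty$.

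We express the implicit continuity of the working models as:

**(A0)** $v(\eta)\to0$ as $\eta\to\eta^*$.

Under (A2), this condition is automatic if $m$ and $\sigma$ are continuous at $\theta^*$ and $\gamma^*$ for each history and treatment. Indeed, $f_\eta\to f_{\eta^*}$ pointwise, and the envelope permits dominated convergence. In particular, it is automatic for the linear and log-linear models fitted by Laber et al. (2014).

**Theorem 1** (Asymptotic normality). *For fixed $(h_1,a_1)$, the following hold.*

1. *Under (A1N),*

$$n^{1/2}\left\{\hat Q_1^{\mathrm{IQ},N}(h_1,a_1)-L^*-\frac1{\sigma^*}\int|z|\,\phi\Big(\frac{z-m^*}{\sigma^*}\Big)dz\right\}$$

   *converges in distribution to $N(0,b_N^\top\Sigma_Nb_N)$, where*

$$b_N=\nabla I(L^*,m^*,\sigma^*)=\{1,\ 2\Phi(m^*/\sigma^*)-1,\ 2\phi(m^*/\sigma^*)\}^\top .$$

2. *Under (A0), (A1E) and (A2), $T_n$ converges in distribution to $N(0,b_E^\top\Sigma_Eb_E)$, where $b_E=\{1,\nabla J(\eta^*)^\top,1\}^\top$. If $\mathcal E_{\eta^*}$ has a density $\kappa$, as it does under (A3), then*

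$$T_n=n^{1/2}\left\{\hat Q_1^{\mathrm{IQ},E}(h_1,a_1)-L^*-\frac1{\sigma^*}\int|z|\,\kappa\Big(\frac{z-m^*}{\sigma^*}\Big)dz\right\}.$$

Correct specification is needed only to identify the centering constants with $Q_1$. This recovers Theorem 2 of Laber et al. (2014).

**Corollary 1.** *Suppose that the model for $Q_2$ holds at $\beta_2^*$, that $E\{\mu(H_2;\beta_2^*)\mid H_1=h_1,A_1=a_1\}=L^*$, and that $\mathcal E_{\eta^*}$ is independent of $(H_1,A_1)$. Then the centering constant in part 2 is $Q_1(h_1,a_1)$. If also $\mathcal E_{\eta^*}$ is standard normal, the same is true in part 1.*

The next result shows that stating (A0) loses no generality.

**Theorem 2** (Necessity of continuity). *Assume (A2). If $T_n$ has a centered normal limit for every sequence of $n^{1/2}$-consistent estimators satisfying (A1E), then (A0) holds.*

*Remark 1.* For a particular sequence of estimators, (A0) is used only to obtain $v(\hat\eta)\to0$ in probability. The textbook lemma assumes that $\int(f_{\hat\eta}-f_{\eta^*})^2dP\to0$ in probability, where $P$ is the law of one observation, and this implies the same convergence. Our proof therefore applies whenever the argument of Section 2·2 does.

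*Remark 2.* Given (A0), the proof of Theorem 1 takes from (A2) only the Donsker property and the differentiability of $J$ at $\eta^*$. A residual density is needed only to write $J(\eta^*)$ as an integral.

## 3. A Discontinuous Working Model

The following example shows that (A1E), (A2) and (A3) alone do not imply part 2, even for the least squares estimators of the IQ-learning algorithm. It plays no part in the proof of Theorem 1.

Let $A_1$, $A_2$ and $X_2$ be independent, with each treatment uniform on $\{-1,1\}$. Let $X_2$ have variance $\tau^2$ and an even, continuously differentiable density vanishing outside $[-1/2,1/2]$. Set $Y=A_2X_2$, and use the working models

$$\mu=0,\qquad \Delta=\beta_2x_2,\qquad L=\alpha,\qquad m=\theta^{1/3}+s(\theta)a_1,\qquad \log\sigma=c+\gamma^{1/3}.$$

Here $s(0)=1$, $s(\theta)=-1$ for $\theta\ne0$, and $c=E\log|X_2-A_1|=E\log|X_2+A_1|$. The algorithm fits $m$ to the estimated contrasts and $\log\sigma$ to the log absolute residuals. The population criterion for $\theta$ is $\tau^2+1+\theta^{2/3}$, and the unique population values are $\beta_2^*=1$ and $\alpha^*=\theta^*=\gamma^*=0$.

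Take $a_1=1$. For $|\beta_2-1|\le1/2$,

$$f_\eta=|\beta_2X_2+s(\theta)(1-A_1)|=\beta_2|X_2|1_{A_1=1}+\{2+s(\theta)\beta_2X_2\}1_{A_1=-1}.$$

These functions form a bounded subset of a three-dimensional space of bounded functions. The class is thus uniformly separable, hence $P$-measurable, and is Donsker by the multivariate central limit theorem. Since $J(\eta)=1+\beta_2E|X_2|/2$, (A2) holds. So does (A3), because $\mathcal E_{\eta^*}=e^{-c}(X_2-A_1)$.

Least squares gives $\hat\beta_2=1$ and $\hat\alpha=0$. Put $t_n=E_n(X_2+A_1)$, which is nonzero almost surely. Comparing $\theta=0$ with the best nonzero value gives $\hat\theta=t_n^3$ if $4E_n(A_1X_2)<t_n^2$, and $\hat\theta=0$ otherwise. As $|X_2\pm A_1|\ge1/2$ and $t_n=O_p(n^{-1/2})$,

$$\hat\gamma^{1/3}=E_n\log|X_2-\hat\theta^{1/3}-s(\hat\theta)A_1|-c=O_p(n^{-1/2}).$$

Hence $\hat\theta$ and $\hat\gamma$ are $O_p(n^{-3/2})$, and (A1E) holds with only the last diagonal entry of $\Sigma_E$ nonzero.

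Finally, let $U_n=G_n(X_21_{A_1=1})$ and $V_n=G_n(X_21_{A_1=-1})$. Then

$$T_n=G_nf_{\eta^*}-2V_n1_{U_n-V_n<n^{1/2}t_n^2/4}$$

converges in distribution to $W-2V1_{U<V}$, where $(U,V,W)$ is centered normal and $U,V$ are independent with variance $\tau^2/2$. The limit has mean $-\tau/(2\pi)^{1/2}$, so it is not a centered normal variable.

## Supplementary Material

### Proof of Lemma 1

Fix $\epsilon\in(0,1)$. Choose a compact $K\subset\ell^\infty(\mathcal F)$ with $\mathrm{pr}(G\notin K)\le\epsilon$, and cover it by balls of radius $\epsilon/2$ with centers $z_1,\ldots,z_k$. Applying (1) to $\psi(z)=\min\{1,2\operatorname{dist}(z,K)/\epsilon\}$ gives

$$\limsup_n\mathrm{pr}\Big(\min_j\|G_n-z_j\|>\epsilon\Big)\le\lim_nE\psi(G_n)=E\psi(G)\le\epsilon. \tag{3}$$

Let $S=\{\eta\in B:v(\eta)\le\epsilon^3/k\}$, which contains $\eta^*$. Each function $w_j(\eta)=z_j(f_\eta)-z_j(f_{\eta^*})$ is bounded and nonrandom. There is therefore a nonrandom $\eta_j\in S$ with $|w_j(\eta_j)|\ge\sup_S|w_j|-\epsilon$.

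If $\|G_n-z_j\|\le\epsilon$, then $|D_n-w_j|\le2\epsilon$ throughout $B$. If also $\hat\eta\in S$, then

$$|D_n(\hat\eta)|\le|w_j(\hat\eta)|+2\epsilon\le|w_j(\eta_j)|+3\epsilon\le|D_n(\eta_j)|+5\epsilon. \tag{4}$$

By hypothesis $\mathrm{pr}(\hat\eta\notin S)\to0$. Thus (3), (4) and Chebyshev's inequality give

$$\limsup_n\mathrm{pr}\{|D_n(\hat\eta)|>6\epsilon\}\le\epsilon+\sum_{j=1}^k\frac{v(\eta_j)}{\epsilon^2}\le2\epsilon .$$

Since $\epsilon$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 1

*Part 1.* For $s>0$, splitting the integral at zero gives

$$I(u,t,s)=u+t\{2\Phi(t/s)-1\}+2s\phi(t/s).$$

This function is smooth. Since $\phi'(x)=-x\phi(x)$, its gradient is $\{1,2\Phi(t/s)-1,2\phi(t/s)\}^\top$. The claim follows from (A1N) and the delta method.

*Part 2.* By (A1E), $\hat\eta-\eta^*=O_p(n^{-1/2})$. Hence $\mathrm{pr}(\hat\eta\notin B)\to0$ and, by (A0), $v(\hat\eta)\to0$ in probability. Lemma 1 gives $D_n(\hat\eta)=o_p(1)$. Because $J$ is differentiable at $\eta^*$, (2) becomes

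$$T_n=n^{1/2}(\hat L-L^*)+\nabla J(\eta^*)^\top n^{1/2}(\hat\eta-\eta^*)+G_nf_{\eta^*}+o_p(1).$$

The limit follows from (A1E) and Slutsky's lemma. If $\mathcal E_{\eta^*}$ has density $\kappa$, substituting $z=m^*+\sigma^*e$ in $J(\eta^*)=\int|m^*+\sigma^*e|\,\kappa(e)\,de$ gives the stated centering. ∎

### Proof of Corollary 1

We have $\max_{a_2}Q_2(H_2,a_2)=\mu(H_2;\beta_2^*)+|\Delta(H_2;\beta_2^*)|$. Conditioning on $(H_1,A_1)=(h_1,a_1)$ and using independence gives

$$Q_1(h_1,a_1)=L^*+E|m^*+\sigma^*\mathcal E_{\eta^*}|=L^*+J(\eta^*).$$

For a standard normal residual this equals $I(L^*,m^*,\sigma^*)$. ∎

### Proof of Theorem 2

Suppose that (A0) fails. Then there are $\delta>0$ and points $\eta_n\in B$, within $1/n$ of $\eta^*$, with $v(\eta_n)\ge\delta^2$. Set $\hat\alpha=\alpha^*$. Set $\hat\eta=\eta_n$ if $D_n(\eta_n)>0$, and $\hat\eta=\eta^*$ otherwise. These estimators are $n^{1/2}$-consistent, and they satisfy (A1E) by the central limit theorem. By (2),

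$$T_n=G_nf_{\eta^*}+\max\{D_n(\eta_n),0\}+r_n,\qquad |r_n|\le n^{1/2}|J(\eta_n)-J(\eta^*)|\to0 .$$

The envelope makes $ET_n^2$ bounded, so a centered normal limit would force $ET_n\to0$ by uniform integrability. However, the envelope and the bound $v(\eta_n)\ge\delta^2$ verify Lindeberg's condition, so $D_n(\eta_n)/v(\eta_n)^{1/2}$ is asymptotically standard normal. Consequently

$$\liminf_nET_n\ge\delta\liminf_n\mathrm{pr}\{D_n(\eta_n)>v(\eta_n)^{1/2}\}=\delta\{1-\Phi(1)\}>0,$$

a contradiction. ∎

## References

Laber EB, Linn KA, Stefanski LA. Interactive model building for Q-learning. Biometrika. 2014; 101(4):831–847.

Pollard D. Asymptotics via empirical processes. Statistical Science. 1989; 4(4):341–354.

Segers J. On the asymptotic distribution of the mean absolute deviation about the mean. arXiv:1406.4151. 2014.

van der Vaart AW. Asymptotic Statistics. Cambridge: Cambridge University Press; 1998.

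van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. New York: Springer; 1996.

van der Vaart AW, Wellner JA. Empirical processes indexed by estimated functions. In: Asymptotics: Particles, Processes and Inverse Problems. IMS Lecture Notes–Monograph Series. 2007; 55:234–252.
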